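# Existence and Reachability of Empirical Stable Points in Wasserstein Robust Performative Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein robust performative prediction centers its ambiguity set at an empirical distribution, and its convergence theory takes that distribution to be Lipschitz in the deployed model. This fails when the sampled agents respond with a discrete action, such as repaying or defaulting. We ask whether a stable point still exists, and whether retraining reaches it, when only the population is Lipschitz. Let $J$ be the Jacobian of the contractive population retraining map at its fixed point. We prove that the expected number of empirical stable points tends to $1/\det(I-J)$ as the sample grows. For agents with persistent thresholds, we also identify the limiting law of this number. Under self-defeating feedback, a stable point exists with limiting probability exactly $1/\det(I-J)$. Under monotone feedback of sign $\sigma$, retraining converges globally with limiting probability exactly $\det(I-\sigma J)$. Both probabilities can be exponentially small in the dimension, for any fixed positive contraction factor. When the dimension is proportional to the sample size, a finite-sample bound shows that a constant fraction of the agents can change their response in every round.

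**Index terms:** Performative stability, Wasserstein penalty, random fixed points, threshold models.

## I. Introduction

A deployed predictor often changes the data on which its successor is trained. A model that is optimal for the data it induces is called performatively stable. If the loss is smooth and strongly convex and the data react weakly, there is exactly one such model, and retraining converges to it [2].

A learner usually sees only a sample. Wang, Wang and Johansson [1] therefore train against a Wasserstein adversary who perturbs the empirical distribution $\hat{\mathbb P}(\theta)$. They define stability through $\hat{\mathbb P}$ and prove that two algorithms, DR-RRM and DR-RGD, converge to a unique stable point. Their sensitivity assumption is also imposed on $\hat{\mathbb P}$.

That assumption holds in their credit scoring experiment, where applicants shift their features continuously. Suppose instead that the model affects whether each applicant defaults. Then $\hat{\mathbb P}$ takes finitely many values, so it is Lipschitz only if it is constant. The population may nevertheless be smooth and react very weakly. One might expect a large sample to inherit its stable point with high probability. We show that in general it does not, and we compute the probability that it does.

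### A. Our Contributions

1. **Counting.** The expected number of empirical stable points tends to $1/\det(I-J)$, regardless of how the responses to different models are coupled (Theorem 1).
2. **Limit law.** For persistent agents, we find the limiting law of this number and the limiting probability of global convergence (Theorem 2).
3. **Exact probabilities.** We evaluate these limits as determinants under natural sign conditions. For self-defeating feedback, the outcome is governed by the trace of $J$, whereas contraction controls only its norm (Theorem 3).
4. **High dimension.** A nonasymptotic bound also rules out states in which few agents change their response (Theorem 4).

### B. Related literature

With fresh samples in each round, retraining approaches the population stable point up to statistical error [2], and stochastic gradient methods converge to it [3]. The robust analyses in [1], [4] assume a Lipschitz reference distribution. Rodemann et al. [5] consider a sample that is drawn once and then reacts, as we do, and prove generalization bounds under a Lipschitz transition map.

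Stable points may fail to exist when the population map is discontinuous [2], and they are hard to compute beyond the contraction threshold [6]. Stable mixtures of models avoid both obstacles [7], [8]. The obstacle found here arises for a smooth population inside the contraction regime.

| Ref. | Sensitivity imposed on | Solution concept | Result |
|---|---|---|---|
| [2], [3] | population | population stable point | convergence, up to sampling error |
| [1], [4] | reference distribution | robust stable point | uniqueness and convergence |
| [7], [8] | nothing | stable mixture | efficient algorithms |
| This paper | population | empirical robust stable point | limiting probabilities of existence and convergence |

Our agents follow a threshold model in the sense of Granovetter [9]. The closest counting result we know is due to Rosinberg, Tarjus and Pérez-Reche [10]. They found that the mean number of metastable states of the mean-field random-field Ising model has a finite limit. That model has one scalar aggregate and positive feedback.

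Two of our tools adapt known ideas. The first moment is a Shtarkov-type sum [11], which we evaluate by the Gaussian shift behind Le Cam's third lemma [12]. Lemma 2 is a multitype form of Takács's ballot theorem [13]. Its finite version is a continuous analogue of the determinant counts for sandpiles [14] and graph parking functions [15], and is related to the live-edge representation of threshold models [16].

Section II sets up the problem, and Section III states the limit theorems. Section IV treats finite samples, Section V gives an example, and Section VI concludes. The Appendix contains the proofs for Section III.

## II. Preliminaries and problem statement

### A. Robust surrogate

Let $\Theta\subset\mathbb R^p$ and $\Xi\subset\mathbb R^d$ be compact and convex. As in [1], the Lagrangian relaxation of the Wasserstein problem replaces a loss $l$ by

$$f(\theta,\xi)=\max_{\zeta\in\Xi}\phi(\theta,\xi,\zeta),\qquad \phi(\theta,\xi,\zeta)=l(\theta,\zeta)-\lambda(\theta)\|\xi-\zeta\|^2 .$$

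Gradients and Hessians are taken in $\theta$.

**Assumption 1.** The function $\phi$ is $\gamma$-strongly convex in $\theta$, and $\nabla\phi$ is continuous. The maximizer $\zeta^*(\theta,\xi)$ is unique and continuous. The gradient $\nabla f(\theta,\xi)=\nabla\phi(\theta,\xi,\zeta^*(\theta,\xi))$ is Lipschitz in $\theta$ and $L^f_{\theta\xi}$-Lipschitz in $\xi$.

These properties follow from Assumptions 2–5 of [1], by Lemmas 3 and 4 there.

If $\theta_1,\theta_2$ minimize differentiable $\gamma$-strongly convex functions $F_1,F_2$ on $\Theta$, their optimality conditions give

$$\gamma\|\theta_1-\theta_2\|\le\|\nabla F_1(\theta_2)-\nabla F_2(\theta_2)\|. \tag{1}$$

### B. Population with discrete responses

An agent has a type $x$ with law $\nu$ on a compact metric space $\mathcal X$. When $\theta$ is deployed, she responds with $y=1$ with probability $\pi(\theta,x)$, and with $y=0$ otherwise. The learner records $\xi(x,y)\in\Xi$, which is continuous in $x$. Let $\mathbb P(\theta)$ be the law of this record.

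**Assumption 2.** We have $W_1(\mathbb P(\theta),\mathbb P(\theta'))\le\varepsilon\|\theta-\theta'\|$ on $\Theta$, and $\kappa:=\varepsilon L^f_{\theta\xi}/\gamma<1$.

This is the sensitivity condition of [1, Theorem 2], moved from the sample to the population. By (1) and Kantorovich duality, the map

$$G(\theta)=\arg\min_{\vartheta\in\Theta}\mathbb E_{\xi\sim\mathbb P(\theta)}f(\vartheta,\xi)$$

is a $\kappa$-contraction. Let $\theta_\star$ be its fixed point.

**Assumption 3.** The function $\pi$ takes values in $(0,1)$, and $\pi,\nabla\pi,\nabla^2\pi$ are continuous on $\Theta\times\mathcal X$. The point $\theta_\star$ is interior to $\Theta$. For $\theta$ near $\theta_\star$, the Hessian $\nabla^2f(\theta,\xi(x,y))$ exists and is continuous in $(\theta,x)$.

Define the *score*

$$s(\theta,x)=f(\theta,\xi(x,0))-f(\theta,\xi(x,1)).$$

For the nonrobust logistic loss, this is the predicted log-odds. Set

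$$H=\mathbb E_{\mathbb P(\theta_\star)}\nabla^2f(\theta_\star,\xi),\qquad v(x)=H^{-1}\nabla s(\theta_\star,x),\qquad w(x)=\nabla\pi(\theta_\star,x),$$

$$J=\int vw^\top d\nu,\qquad \Delta=\det(I-J).$$

To first order, one response in a sample of size $n$ moves the fitted model by $v(x)/n$. Implicit differentiation shows that $J$ is the Jacobian of $G$ at $\theta_\star$. Hence $\|J\|\le\kappa$ and $\Delta>0$.

### C. Empirical stable points

Draw types $x_1,\dots,x_n$ independently from $\nu$. A *sampling scheme* is a response vector $Y(\theta)\in\{0,1\}^n$ that depends measurably on $\theta$, the types, and independent auxiliary randomness. For each fixed $\theta$ and fixed types, its entries must be independent Bernoulli variables with means $\pi(\theta,x_i)$. Then

$$\hat{\mathbb P}(\theta)=\frac1n\sum_{i}\delta_{\xi(x_i,Y_i(\theta))}$$

is the empirical distribution of $n$ independent draws from $\mathbb P(\theta)$.

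The main example is that of *persistent agents*:

$$Y_i(\theta)=\mathbf 1\{U_i\le\pi(\theta,x_i)\},$$

where the thresholds $U_i$ are independent, uniform on $[0,1]$, and drawn once.

For $y\in[0,1]^n$, put

$$F_y(\theta)=\sum_i\big[f(\theta,\xi(x_i,0))-y_is(\theta,x_i)\big],\qquad T(y)=\arg\min_\Theta F_y .$$

The function $F_y/n$ is $\gamma$-strongly convex. *Robust retraining* is the iteration

$$\theta_{t+1}=\hat G(\theta_t),\qquad \hat G(\theta)=T(Y(\theta))=\arg\min_{\vartheta\in\Theta}\mathbb E_{\hat{\mathbb P}(\theta)}f(\vartheta,\xi). \tag{2}$$

The fixed points of $\hat G$ are the stable points of the relaxed problem in [1]. With exact inner maximization, the two algorithms of [1] are

$$\text{DR-RRM:}\quad\theta_{t+1}=\arg\min_{\theta\in\Theta}\mathbb E_{\hat{\mathbb P}(\theta_t)}\phi(\theta,\xi,\zeta^*(\theta_t,\xi)),$$

$$\text{DR-RGD:}\quad\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-\eta\,\mathbb E_{\hat{\mathbb P}(\theta_t)}\nabla f(\theta_t,\xi)\big).$$

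Let $N_n$ be the number of stable points. Let $\mathcal C_n$ be the event that $N_n=1$ and (2) reaches the stable point from every initial model. Since $\hat G$ has finite range, $\mathcal C_n$ holds exactly when $\hat G$ has only one periodic point. Our problem is to determine the law of $N_n$ and the probability of $\mathcal C_n$.

## III. Main results

In this section the population is fixed and $n\to\infty$.

### A. Expected number of stable points

Write $q_\theta(1|x)=\pi(\theta,x)$ and $q_\theta(0|x)=1-\pi(\theta,x)$. Let $\Pr_\theta$ be the law of an i.i.d. sequence $(x_i,y_i)$ with distribution $\nu(dx)q_\theta(y|x)$. A subscript $\star$ refers to $\theta=\theta_\star$. With $y=(y_1,\dots,y_n)$, define the likelihood ratio at the fitted model,

$$\mathcal L_n=\prod_{i=1}^n\frac{q_{T(y)}(y_i|x_i)}{q_{\theta_\star}(y_i|x_i)} .$$

**Lemma 1.** Under Assumptions 1–3, the sequence $\mathcal L_n$ is uniformly integrable under $\Pr_\star$, and $\mathbb E_\star\mathcal L_n\to1/\Delta$.

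**Theorem 1.** Under Assumptions 1–3, the following hold.

1. For every sampling scheme,
$$\mathbb EN_n=\mathbb E_\star\mathcal L_n\longrightarrow\frac1{\det(I-J)} .$$
2. For persistent agents, almost surely every convergent run of (2), DR-RRM or DR-RGD has a stable limit. Hence the probability that any such run converges, for any initial model and any constant step size $\eta>0$, is at most $1/\Delta+o(1)$.

**Remark 1.** If $\Delta>1$, a stable point is absent with probability at least $1-1/\Delta-o(1)$. Neither more data nor a different coupling of the responses removes this obstruction.

### B. Limiting law

Near a stable point, the thresholds form a Poisson process at scale $1/n$. Let $\{(x_j,t_j)\}$ be a Poisson process on $\mathcal X\times\mathbb R$ with intensity $\nu(dx)\,dt$. For $h\in\mathbb R^p$, define

$$\Psi(h)=\sum_jv(x_j)\big(\mathbf 1\{t_j\le w(x_j)^\top h\}-\mathbf 1\{t_j\le0\}\big). \tag{3}$$

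The sum has finitely many nonzero terms, and $\Psi(0)=0$. Let $M\ge1$ be the number of fixed points of $\Psi$. Let $\mathcal C$ be the event that $0$ is its only periodic point.

**Theorem 2.** Suppose that Assumptions 1–3 hold and the agents are persistent. Then $M<\infty$ almost surely, and for every $k\ge1$,

$$\Pr(N_n=k)\to\frac{\Pr(M=k)}{k\Delta},\qquad \Pr(N_n\ge1)\to\frac{\mathbb E[1/M]}{\Delta},\qquad \Pr(\mathcal C_n)\to\frac{\Pr(\mathcal C)}{\Delta}.$$

### C. Exact probabilities

We consider two kinds of feedback.

- The feedback is *self-defeating* if $w(x)=-c(x)\nabla s(\theta_\star,x)$ with $c(x)\ge0$. This holds when each agent's response probability is a smooth decreasing function of her score, as when a high predicted risk prompts an intervention.
- The feedback is *monotone with sign* $\sigma\in\{+1,-1\}$ if $\sigma\,w(x)^\top v(x')\ge0$ for all $x,x'$. A positive response then encourages all others, or discourages all others.

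The second case is evaluated with the following lemma.

**Lemma 2.** Let $\mu$ be a finite measure on a space $\mathcal Z$, and let $a,b:\mathcal Z\to\mathbb R^q$ be bounded and measurable. Suppose that $B(z,z')=a(z)^\top b(z')$ is nonnegative and that $Q=\int ba^\top d\mu$ satisfies $\|Q\|<1$.

Let $\{(z_j,u_j)\}$ be a Poisson process on $\mathcal Z\times(0,\infty)$ with intensity $\mu(dz)\,du$. Call a nonempty finite index set $S$ *self-sustaining* if

$$u_j\le\sum_{i\in S}B(z_j,z_i)\quad\text{for all }j\in S .$$

Then no self-sustaining set exists with probability $\det(I-Q)$.

**Theorem 3.** Suppose that Assumptions 1–3 hold and the agents are persistent.

1. If the feedback is self-defeating, then $\Pr(N_n\ge2)\to0$ and
$$\Pr(N_n=1)\longrightarrow\frac1{\det(I-J)} .$$
2. If the feedback is monotone with sign $\sigma$, then
$$\Pr(\mathcal C_n)\longrightarrow\det(I-\sigma J).$$
3. In general, $\lim\Pr(\mathcal C_n)\ge1-3\tau$, where $\tau=\int\|H^{1/2}v\|\,\|H^{-1/2}w\|\,d\nu$. The limit can equal $1$ only if $\Delta=1$.

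**Remark 2.** For self-defeating feedback, $J=-H^{-1}\int c\,\nabla s\nabla s^\top d\nu$ has its eigenvalues in $[-\kappa,0]$, and $\tau=|\operatorname{tr}J|$. Since $1+u\ge2^u$ on $[0,1]$,

$$1-3|\operatorname{tr}J|\le\lim\Pr(\mathcal C_n)\le\lim\Pr(N_n\ge1)\le2^{-|\operatorname{tr}J|}.$$

Thus the sample inherits the behavior of the population with probability near one exactly when $|\operatorname{tr}J|$ is small. This trace can be $p$ times as large as $\|J\|$.

**Remark 3.** For fixed $p$, these results concern exact stability and do not conflict with approximate convergence. For instance, the proof of Theorem 2 shows that when a stable point exists, all cycles lie within $O_{\Pr}(1/n)$ of it. The next section shows that the effect becomes large in high dimension.

## IV. Finite-sample instability guarantee

Fix arbitrary $n$, $p$ and types $x_1,\dots,x_n$. Write $s(\theta)$ and $\pi(\theta)$ for the vectors of scores and response probabilities. We consider the self-defeating logit response

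$$\pi_i(\theta)=\frac1{1+\exp(\beta s_i(\theta)-b_i)},\qquad\beta>0,\quad b_i\in\mathbb R .$$

Suppose that the Jacobian of $s$ has operator norm at most $L_s\sqrt n$ on $\Theta$. Suppose also that $\nabla F_y/n$ is $L$-Lipschitz for every $y\in\{0,1\}^n$.

By (1), the averaged retraining map $\theta\mapsto T(\pi(\theta))$ has Lipschitz constant at most $\beta L_s^2/(4\gamma)$. We assume that this is less than one, and denote the fixed point by $\theta_0$. Let $D$ be the Jacobian of $s$ at $\theta_0$, and put

$$\bar\pi=\pi(\theta_0),\qquad v_0=\min_i\bar\pi_i(1-\bar\pi_i),\qquad \tau_n=\frac{\beta\|D\|_F^2}{4nL}.$$

**Theorem 4.** In this setting, suppose that Assumption 1 holds and that $\Theta$ contains the ball of radius $L_s/L>0$ around $\theta_0$. There is an absolute constant $c_0>0$ such that, for every sampling scheme and every integer $0\le k\le n$,

$$\Pr\big(\exists\,y\in\{0,1\}^n:\ \|Y(T(y))-y\|_1\le k\big)\le3\Big(\frac{e^5n}{k}\Big)^ke^{-c_0v_0^2\tau_n}. \tag{4}$$

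For $k=0$ the middle factor is read as $1$, and (4) bounds the probability that a stable point exists.

*Proof.* Fix $y,y'\in\{0,1\}^n$ with $\|y-y'\|_1\le k$. Put $\theta=T(y)$ and $u=s(\theta)-s(\theta_0)$. Let $P_\theta$ be the law of $Y(\theta)$. These laws belong to an exponential family, and convexity of its log-partition function gives

$$P_\theta(y')\le P_{\theta_0}(y')\exp\big(-\beta u^\top(y'-\bar\pi)\big). \tag{5}$$

Since $F_{\bar\pi}-F_y=(y-\bar\pi)^\top s$, we have

$$\begin{aligned}u^\top(y-\bar\pi)&=[F_{\bar\pi}(\theta)-F_{\bar\pi}(\theta_0)]+[F_y(\theta_0)-F_y(\theta)]\\&\ge\frac{n\gamma}2\|\theta-\theta_0\|^2+\frac{\|D^\top(y-\bar\pi)\|^2}{2nL}.\end{aligned}$$

The first bracket is bounded by strong convexity. For the second, note that $\nabla F_y(\theta_0)=-D^\top(y-\bar\pi)$, and compare $\theta$ with a gradient step from $\theta_0$ of step size $1/(nL)$. This step has length at most $L_s/L$, so it stays in $\Theta$.

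To replace $y$ by $y'$, we use

$$|u^\top(y-y')|\le L_s\sqrt{nk}\,\|\theta-\theta_0\|\le\frac{n\gamma}2\|\theta-\theta_0\|^2+\frac{kL_s^2}{2\gamma},$$

$$\|D^\top(y-\bar\pi)\|^2\ge\tfrac12\|D^\top(y'-\bar\pi)\|^2-nkL_s^2 .$$

Let $A=\beta DD^\top/(4nL)$. As $L\ge\gamma$ and $\beta L_s^2<4\gamma$, these estimates yield

$$\beta u^\top(y'-\bar\pi)\ge(y'-\bar\pi)^\top A(y'-\bar\pi)-4k .$$

Insert this into (5) and sum over all pairs $(y,y')$. Each $y'$ has at most $(en/k)^k$ partners $y$. The probability in (4) is therefore at most

$$(e^5n/k)^k\,\mathbb Ee^{-X^\top AX},\qquad X=Y(\theta_0)-\bar\pi .$$

For a vector with independent centered entries bounded by one, the Hanson–Wright inequality [17] states that

$$\Pr\big(|X^\top AX-\mathbb EX^\top AX|>t\big)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big)$$

with an absolute constant $c>0$. Here $\|A\|\le1$, $\|A\|_F^2\le\operatorname{tr}A=\tau_n$, and $\mathbb EX^\top AX\ge v_0\tau_n$. Taking $t=v_0\tau_n/2$ gives $\mathbb Ee^{-X^\top AX}\le3e^{-c_0v_0^2\tau_n}$. ∎

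**Remark 4.** Suppose that $\tau_n\ge\alpha n$ and $v_0\ge\alpha$ for a constant $\alpha>0$. Take $k=\lfloor\alpha'n\rfloor$, with $\alpha'>0$ sufficiently small in terms of $\alpha$. Then (4) is exponentially small in $n$. Outside that event, every round of (2), from every initial model, changes more than $\alpha'n$ responses.

## V. Example

Let $\Theta$ be the unit ball, let $l(\theta,\zeta)=\frac12\|\theta\|^2-\theta^\top\zeta$, and let $\lambda$ be constant. A type is $x=(j,z)$, where $j$ is uniform on $\{1,\dots,p\}$ and $z$ is independent and uniform on $[-p^{3/2},p^{3/2}]^p$. For $0<\beta<2$, set

$$\xi(x,y)=z+(y-\tfrac12)\sqrt p\,e_j,\qquad \pi(\theta,x)=\frac1{1+e^{\beta\sqrt p\,\theta_j}} .$$

Take $\Xi$ to be a ball large enough that the adversary is unconstrained at all records. There,

$$f(\theta,\xi)=\frac L2\|\theta\|^2-\theta^\top\xi,\qquad L=1+\frac1{2\lambda}.$$

The constants of [1] are $\gamma=L^f_{\theta\xi}=1$, and its DR-RRM contraction factor is $\kappa_{\rm rm}=\varepsilon+1/(2\lambda)$.

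To bound $\varepsilon$, let $\varphi$ be 1-Lipschitz. Integration along segments gives

$$\mathbb E_z[\varphi(\xi(x,1))-\varphi(\xi(x,0))]=\int\rho_j\,\partial_j\varphi .$$

Here $0\le\rho_j\le\sqrt p\,(2p^{3/2})^{-p}$, and $\rho_j$ is supported in the cube of half-side $p^{3/2}+\sqrt p/2$. Also, $\pi$ is $\beta\sqrt p/4$-Lipschitz in $\theta_j$. Averaging over $j$ and using $\sum_j|\theta_j-\theta_j'||\partial_j\varphi|\le\|\theta-\theta'\|$, we may take

$$\varepsilon=\frac\beta4\Big(1+\frac1{2p}\Big)^p<\frac\beta2 .$$

Thus Assumptions 1–3 hold, with $\theta_\star=0$ and

$$v=\frac{\sqrt p}Le_j,\qquad w=-\frac{\beta\sqrt p}4e_j,\qquad J=-aI,\qquad a=\frac{\beta\lambda}{4\lambda+2}.$$

The feedback is both self-defeating and monotone with sign $-1$. Theorem 3 gives

$$\Pr(N_n\ge1)\to(1+a)^{-p},\qquad\Pr(\mathcal C_n)\to(1-a)^p .$$

For $\beta=0.4$ and $\lambda=5$, the population satisfies $\kappa_{\rm rm}<0.3$ in every dimension, and $a=1/11$. The limits are as follows.

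| $p$ | A stable point exists | Retraining converges globally |
|---|---|---|
| 1 | 0.917 | 0.909 |
| 10 | 0.419 | 0.386 |
| 100 | $1.7\times10^{-4}$ | $7.3\times10^{-5}$ |

A stronger adversary raises both probabilities. For fixed $\beta$, however, keeping them bounded away from zero requires $\lambda=O(1/p)$. This shrinks the fitted model by a factor of order at least $p$.

For Theorem 4, take $n/p$ agents for each $j$, with $\sum_iz_i=0$. Then $L_s=1$, $\theta_0=0$, $v_0=1/4$ and $\tau_n=ap$. If $n/p$ is bounded, Remark 4 applies for every fixed $\beta\in(0,2)$.

## VI. Conclusion

With discrete responses, contraction of the population map does not ensure a robust empirical stable point, even for very large samples. The mean number of such points tends to an inverse determinant. Under sign conditions, determinants also give the exact limiting probabilities of existence and of global convergence.

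Two questions remain open. Without sign conditions, we have described the limits through the Poisson map (3) but have not evaluated them. For DR-RRM and DR-RGD, our general result is an upper bound on the convergence probability.

## Appendix

The constants $C,c>0$ may depend on the population and on $p$, but not on $n$.

### Proof of Lemma 1

Write $T=T(y)$, and define

$$\ell_n(\theta)=\sum_i\log q_\theta(y_i|x_i),\qquad Z_n(\theta)=n^{-1/2}\nabla\ell_n(\theta),\qquad h_n=\sqrt n\,(T-\theta_\star).$$

*Step 1: limit in distribution.* Under $\Pr_\star$, inequality (1) gives $h_n=O_{\Pr}(1)$. Hence $T$ is interior with probability tending to one. Expanding its first-order condition gives

$$h_n=-H^{-1}n^{-1/2}\sum_i\nabla f(\theta_\star,\xi(x_i,y_i))+o_{\Pr}(1).$$

So $(h_n,Z_n(\theta_\star))$ converges in law to a centered Gaussian pair $(h,Z)$. At $\theta_\star$ we have

$$\nabla\log q=\frac{y-\pi}{\pi(1-\pi)}\,w,\qquad \nabla f(\theta_\star,\xi(x,y))=\nabla f(\theta_\star,\xi(x,0))-y\nabla s .$$

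It follows that $\mathbb E[hZ^\top]=J$. Let $\mathcal I=\operatorname{Cov}(Z)$ be the Fisher information. A second-order expansion of $\ell_n$ shows that

$$\mathcal L_n\ \Rightarrow\ \mathcal L=\exp\big(h^\top Z-\tfrac12h^\top\mathcal Ih\big).$$

*Step 2: the mean of the limit.* Let $V$ be the range of $\operatorname{Cov}(h)$, which contains the range of $J$. Let $g$ be the density of $h$ on $V$. By Gaussian regression,

$$m(u,z)=\mathbb E\big[e^{u^\top Z-u^\top\mathcal Iu/2}\mid h=z\big]$$

has a jointly continuous version.

Tilting the Gaussian law by $e^{u^\top Z-u^\top\mathcal Iu/2}$ translates $h$ by $Ju$. Therefore $g(z)m(u,z)=g(z-Ju)$ for all $u$ and all $z\in V$. Setting $u=z$, we obtain

$$\mathbb E\mathcal L=\int_Vg((I-J)z)\,dz=\frac1{|\det((I-J)|_V)|}=\frac1\Delta .$$

The last equality holds because $J$ maps $\mathbb R^p$ into $V$.

*Step 3: uniform integrability.* Taylor's theorem gives, for all $\theta,\theta'\in\Theta$,

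$$\ell_n(\theta')-\ell_n(\theta)\le\sqrt n\,\|\theta'-\theta\|\,\|Z_n(\theta)\|+Cn\|\theta'-\theta\|^2. \tag{6}$$

Under $\Pr_\theta$, the vector $Z_n(\theta)$ is a normalized sum of bounded, centered, independent terms. By Hoeffding's inequality, each exponential moment of its norm is bounded uniformly in $n$ and $\theta$. Hoeffding's inequality and (1) also give

$$\Pr\nolimits_\theta\big(\sqrt n\,\|T-G(\theta)\|\ge r\big)\le Ce^{-cr^2},\qquad r\ge0. \tag{7}$$

Choose a maximal $n^{-1/2}$-separated set $\{\theta_j\}\subset\Theta$. Partition $\Theta$ into Borel cells $\Theta_j$, each within distance $n^{-1/2}$ of $\theta_j$. Put $r_j=\sqrt n\,\|\theta_j-\theta_\star\|$.

Contraction gives $\sqrt n\,\|\theta_j-G(\theta_j)\|\ge(1-\kappa)r_j$. By (7), it follows that $\Pr_{\theta_j}(T\in\Theta_j)\le Ce^{-cr_j^2}$. A change of measure, (6) and the Cauchy–Schwarz inequality now give

$$\mathbb E_\star[\mathcal L_n;\,T\in\Theta_j]=\mathbb E_{\theta_j}\big[e^{\ell_n(T)-\ell_n(\theta_j)};\,T\in\Theta_j\big]\le Ce^{-cr_j^2}.$$

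At most $(2r+1)^p$ indices have $r_j\le r$. Hence $\mathbb E_\star[\mathcal L_n;\|h_n\|>R]\to0$ as $R\to\infty$, uniformly in $n$. For fixed $R$, inequality (6) bounds $\mathcal L_n\mathbf 1\{\|h_n\|\le R\}$ in $L^2$, uniformly in $n$.

This proves uniform integrability. Steps 1 and 2 then give the limit of the means. ∎

### Proof of Theorem 1

The map $T$ is a bijection from $\{y:Y(T(y))=y\}$ onto the set of stable points, with inverse $Y$. Given the types, $T(y)$ is deterministic for each $y$. Therefore

$$\mathbb E[N_n\mid x_1,\dots,x_n]=\sum_{y\in\{0,1\}^n}\prod_iq_{T(y)}(y_i|x_i).$$

Averaging over the types gives $\mathbb EN_n=\mathbb E_\star\mathcal L_n$, and Lemma 1 proves the first claim.

For the second claim, almost surely $U_i\ne\pi(T(y),x_i)$ for all $i$ and all $y\in\{0,1\}^n$. On this event, $Y$ is constant near each point $T(y)$.

Suppose that $\theta_t\to\theta_\infty$, and choose $y$ with $Y(\theta_t)=y$ infinitely often. At those times the update satisfies $g_t^\top(\theta-\theta_{t+1})\ge0$ for all $\theta\in\Theta$. With $\xi_i=\xi(x_i,y_i)$, the vector $g_t$ for the three algorithms is, respectively,

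$$\nabla F_y(\theta_{t+1}),\qquad\sum_i\nabla\phi(\theta_{t+1},\xi_i,\zeta^*(\theta_t,\xi_i)),\qquad\nabla F_y(\theta_t)+\frac n\eta(\theta_{t+1}-\theta_t).$$

Each converges to $\nabla F_y(\theta_\infty)$, so $\theta_\infty=T(y)$. Local constancy gives $Y(\theta_\infty)=y$, so the limit is stable. Finally, $\Pr(N_n\ge1)\le\mathbb EN_n$. ∎

### Proof of Theorem 2

*Step 1: conditioning on a stable point.* Let $X_n=\psi(N_n,\mathbf 1_{\mathcal C_n})$ for a bounded function $\psi$. As in the previous proof,

$$\mathbb E[N_nX_n]=\mathbb E_\star[\mathcal L_n\psi_n],\qquad \psi_n(x,y)=\mathbb E[X_n\mid x_1,\dots,x_n,\ Y(T(y))=y]. \tag{8}$$

We will show that $\psi_n\to\mathbb E\psi(M,\mathbf 1_{\mathcal C})$ almost surely under $\Pr_\star$. Lemma 1 then gives

$$\mathbb E[N_nX_n]\to\mathbb E\psi(M,\mathbf 1_{\mathcal C})/\Delta .$$

The three limits follow by taking $X_n$ to be $\mathbf 1\{N_n=k\}/k$, then $1/\max(N_n,1)$, and then $\mathbf 1_{\mathcal C_n}$.

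Fix a sequence $(x_i,y_i)$ whose empirical laws converge weakly to $\nu(dx)q_{\theta_\star}(y|x)$. Almost every sequence has this property. Along it, empirical averages converge uniformly over any jointly continuous family of functions with a compact parameter set. By (1), $\vartheta_n:=T(y)\to\theta_\star$.

Probabilities below refer to the conditional law in (8). Put

$$q_i=q_{\vartheta_n}(y_i|x_i),\qquad t_i=n\big(U_i-\pi(\vartheta_n,x_i)\big).$$

The $t_i$ are independent. Each is uniform on $(-nq_i,0]$ if $y_i=1$, and on $(0,nq_i)$ if $y_i=0$. Their densities are at most $C/n$.

For $\theta=\vartheta_n+h/n\in\Theta$, define

$$b_i(h)=n\big(\pi(\theta,x_i)-\pi(\vartheta_n,x_i)\big),$$

$$\chi_i(h)=Y_i(\theta)-y_i=\mathbf 1\{t_i\le b_i(h)\}-\mathbf 1\{t_i\le0\},$$

$$\Psi_n(h)=n\big(\hat G(\theta)-\vartheta_n\big),\qquad \Gamma_n(h)=\sum_i\chi_i(h)\nabla s(\vartheta_n,x_i).$$

Each $b_i$ is $C_1$-Lipschitz, where $C_1=1+\sup\|\nabla\pi\|$. By (1), $\gamma\|\Psi_n(h)\|\le\|\Gamma_n(h)\|$.

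*Step 2: periodic points stay in a bounded window.* With $b_i^\pm\ge0$ denoting the positive and negative parts,

$$\mathbb E\chi_i(h)=\frac{(1-y_i)b_i^+(h)-y_ib_i^-(h)}{nq_i}.$$

Write $b_i(h)=h^\top\int_0^1\nabla\pi(\vartheta_n+r(\theta-\vartheta_n),x_i)\,dr$. Then $\mathbb E\Gamma_n(h)/\|h\|$ is an empirical average of a jointly continuous function whose parameter $(\vartheta_n,\theta,h/\|h\|)$ lies in a compact set. Moreover, $q_{\vartheta_n}/q_{\theta_\star}\to1$ uniformly. Hence

$$\mathbb E\Gamma_n(h)=n\int\big(\pi(\theta,x)-\pi(\vartheta_n,x)\big)\nabla s(\vartheta_n,x)\,\nu(dx)+o(1)\|h\|,$$

with $o(1)$ uniform in $h$. The integral is the difference between the means of $\nabla f(\vartheta_n,\cdot)$ under $\mathbb P(\vartheta_n)$ and $\mathbb P(\theta)$. Assumption 2 therefore gives

$$\|\mathbb E\Gamma_n(h)\|\le(\gamma\kappa+o(1))\|h\|. \tag{9}$$

Next we bound the fluctuations. Fix $\delta\in(0,1)$ and $r>0$. Cover the admissible $h$ with $\|h\|\le r$ by a $\delta r$-net of at most $(3/\delta)^p$ admissible points. For a net point $h_0$, let $K$ count the indices with $|t_i-b_i(h_0)|\le C_1\delta r$.

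If $\|h-h_0\|\le\delta r$, then $\|\Gamma_n(h)-\Gamma_n(h_0)\|\le CK$. The density bound gives $\mathbb EK\le C\delta r$. It also bounds the variance of $K$ and the total variance of $\Gamma_n(h_0)$ by $Cr$. Chebyshev's inequality and a union bound over the net yield

$$\Pr\Big(\sup_{\|h\|\le r}\|\Gamma_n(h)-\mathbb E\Gamma_n(h)\|>C\delta r\Big)\le\frac{C_\delta}r,$$

where $C$ does not depend on $\delta$.

Put $\rho=(1+\kappa)/2$ and fix $\delta$ sufficiently small. Sum the last bound over $r=R,2R,4R,\dots$ and use (9). For all large $n$, with probability at least $1-C/R$,

$$\|\Psi_n(h)\|\le\rho\max\{\|h\|,R\}\quad\text{for all admissible }h. \tag{10}$$

On this event every periodic point has norm at most $\rho R$.

The same argument proves (10) for $\Psi$. Indeed, $\mathbb E\Psi(h)=Jh$, and the Poisson sums obey the same variance bounds. The map $\Psi$ takes finitely many values on each ball. So, almost surely, it has finitely many periodic points and all its orbits are eventually periodic. In particular, $M<\infty$.

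*Step 3: convergence inside the window.* Let $\varphi\ge0$ be continuous with compact support in $\mathcal X\times\mathbb R$. Let $I_0$ and $I_1$ be the positive and negative half-lines. For large $n$,

$$\mathbb Ee^{-\sum_i\varphi(x_i,t_i)}=\prod_i\Big(1-\frac1{nq_i}\int_{I_{y_i}}(1-e^{-\varphi(x_i,t)})\,dt\Big).$$

This converges to $\exp(-\iint(1-e^{-\varphi})\,d\nu\,dt)$. Thus $\{(x_i,t_i)\}$ converges in law to the Poisson process in (3). By Skorokhod's representation, we may match the points with $|t|\le C_1R$ to the finitely many limiting points, so that they converge almost surely.

For a set $S$ of these points, let $y^S$ be $y$ with the entries in $S$ flipped. Put

$$h_n^S=n\big(T(y^S)-\vartheta_n\big),\qquad h^S=\sum_{j\in S}\operatorname{sgn}(t_j)v(x_j),$$

where $h^S$ uses the limiting points. By (1), $h_n^S$ is bounded. Subtracting the first-order conditions at $T(y^S)$ and $\vartheta_n$ gives

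$$(H+o(1))h_n^S=\sum_{j\in S}\operatorname{sgn}(t_j)\nabla s(\theta_\star,x_j)+o(1).$$

Hence $h_n^S\to h^S$ and $b_j(h_n^S)\to w(x_j)^\top h^S$.

Encode the dynamics by sets of flipped agents. Let $\Lambda_n(S)=\{j:\chi_j(h_n^S)\ne0\}$. Let $\Lambda(S)$ be the set of indices whose indicator difference in (3) is nonzero at $h^S$. The cycles of $\Lambda_n$ and $\Lambda$ correspond bijectively, with equal lengths, to those of $\Psi_n$ and $\Psi$.

On the events (10), each set in such a cycle lies in the window $|t|\le C_1R$ and has displacement of norm less than $R$. Any set with displacement of norm less than $R$ is mapped into that window.

Almost surely $t_j\ne0$ and $t_j\ne w(x_j)^\top h^S$ for all $j$ and $S$. This is because the $t_j$ have continuous laws given the types and signs. For $R$ outside a countable set, we also have $\|h^S\|\ne R$ for all $S$ almost surely.

For all large $n$, the maps $\Lambda_n$ and $\Lambda$ therefore agree when restricted to sets in the window with displacement of norm less than $R$. It follows that

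$$\limsup_n\big|\psi_n-\mathbb E\psi(M,\mathbf 1_{\mathcal C})\big|\le C\|\psi\|_\infty/R .$$

Letting $R\to\infty$ completes the proof. ∎

### Proof of Lemma 2

We first prove a finite version. Let $\mathsf B$ be a nonnegative $m\times m$ matrix with row sums $r_j\le\ell_j$. We claim that the set of $u\in\prod_j[0,\ell_j]$ with no self-sustaining subset has volume $\det(\operatorname{diag}\ell-\mathsf B)$.

The case $m=0$ is trivial. For $m\ge1$, let $E=\{j:u_j\le r_j\}$. Every self-sustaining set lies in $E$. If $E=[m]$, then $E$ is itself self-sustaining. By induction, the volume is

$$\sum_{E\subsetneq[m]}\ \prod_{j\notin E}(\ell_j-r_j)\ \det\big((\operatorname{diag}r-\mathsf B)_{E,E}\big).$$

The omitted term $E=[m]$ is zero, since $\operatorname{diag}r-\mathsf B$ has zero row sums. The sum is therefore the principal-minor expansion of

$$\det\big(\operatorname{diag}(\ell-r)+\operatorname{diag}r-\mathsf B\big),$$

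which proves the claim.

For the Poisson process, define

$$g(z)=1+a(z)^\top(I-Q)^{-1}\int b\,d\mu .$$

This equals $\sum_{k\ge0}(B^k1)(z)$, with $B$ viewed as an integral operator. So $g$ is bounded, $g\ge1$, and $\int B(z,z')g(z')\,\mu(dz')=g(z)-1$.

Keep only the points with $u_j\le\ell_j:=Rg(z_j)$. Their marks $z_j$ form a Poisson process with intensity $Rg\,d\mu$. Given the marks, the $u_j$ are independent and uniform on $[0,\ell_j]$. As $R\to\infty$, the law of large numbers for $\sum_ib(z_i)$ gives

$$\sum_iB(z_j,z_i)=R\big(g(z_j)-1+o_{\Pr}(1)\big)$$

uniformly in $j$. The finite version thus applies with probability tending to one. When it does, the conditional probability that the retained points contain no self-sustaining set is

$$\det\Big(I-\Big[\frac{B(z_j,z_i)}{\ell_j}\Big]_{j,i}\Big)=\det\Big(I_q-\sum_j\frac{b(z_j)a(z_j)^\top}{Rg(z_j)}\Big).$$

The right side converges in probability to $\det(I-Q)$. As $R$ grows, these events decrease to the event that no self-sustaining set exists. Bounded convergence of the conditional probabilities finishes the proof. ∎

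### Proof of Theorem 3

*Claim 1.* Suppose that $\Psi(h)=h$. A nonzero indicator difference in (3) has the sign of $w(x_j)^\top h=-c(x_j)\,h^\top Hv(x_j)$. So every term of $h^\top H\Psi(h)$ is nonpositive. Hence $h^\top Hh\le0$, and $h=0$. Thus $M=1$, and Theorem 2 gives the claim.

*Claim 2.* Put $\omega_j=\operatorname{sgn}(t_j)$, $z_j=(x_j,\omega_j)$ and $u_j=|t_j|$. These form a Poisson process as in Lemma 2, with $\mu$ the product of $\nu$ and counting measure on $\{\pm1\}$. Almost surely, the set map from the proof of Theorem 2 is

$$\Lambda(S)=\Big\{j:\ u_j\le\sum_{i\in S}\omega_j\omega_i\,w(x_j)^\top v(x_i)\Big\}. \tag{11}$$

Consider the nonnegative kernel

$$B\big((x,\omega),(x',\omega')\big)=\sigma\,w(x)^\top v(x')\,\mathbf 1\{\omega\omega'=\sigma\}.$$

It is the positive part of the summand in (11). We show that $\mathcal C$ holds exactly when there is no self-sustaining set.

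If $\Lambda$ has a cycle other than the fixed point $\emptyset$, the union of the sets in that cycle is self-sustaining.

Conversely, let $S$ be self-sustaining, and let $S^\omega$ be its part with sign $\omega$. On sets whose points all have sign $\omega$, the map $\Lambda$ preserves inclusion and produces sets of sign $\sigma\omega$. The self-sustaining property says that $S^{\sigma\omega}\subset\Lambda(S^\omega)$ for both signs. Hence $S^\omega\subset\Lambda^2(S^\omega)$, and so $S^\omega\subset\Lambda^{2k}(S^\omega)$ for every $k$.

Choose $\omega$ with $S^\omega\ne\emptyset$. The orbit of $S^\omega$ never reaches $\emptyset$, and it is eventually periodic. So $\mathcal C$ fails.

Now let $e_{+1},e_{-1}$ be the standard basis of $\mathbb R^2$. The kernel $B$ factors through

$$a(x,\omega)=\sigma w(x)\otimes e_{\sigma\omega},\qquad b(x,\omega)=v(x)\otimes e_\omega .$$

This gives $Q=\sigma J\otimes\Pi$, where $\Pi$ is the identity if $\sigma=1$ and the coordinate swap if $\sigma=-1$. In both cases $\|Q\|\le\kappa<1$, and Lemma 2 yields

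$$\Pr(\mathcal C)=\det(I-Q)=\det(I-J)\det(I-\sigma J).$$

Dividing by $\Delta$, as in Theorem 2, proves the claim.

*Claim 3.* For the lower bound we may assume $\tau<1/3$. The summand in (11) is at most

$$B(z_j,z_i)=\|H^{-1/2}w(x_j)\|\,\|H^{1/2}v(x_i)\| .$$

The union of the sets in a nontrivial cycle is again self-sustaining. This kernel has $Q=2\tau$, so Lemma 2 gives $\Pr(\mathcal C)\ge1-2\tau$.

The nuclear norm of $H^{1/2}JH^{-1/2}$ is at most $\tau$, so $\Delta\le e^\tau$. Therefore

$$\lim\Pr(\mathcal C_n)\ge(1-2\tau)e^{-\tau}\ge1-3\tau .$$

Finally, suppose that the limit is $1$. Then $\Pr(N_n=1)\to1$. Theorem 2 forces $\Pr(M=k)=0$ for every $k\ge2$, and also $\Pr(M=1)=\Delta$. Since $M$ is finite, $\Delta=1$. ∎
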